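# The Noise Threshold of Efficient Robust PCA via Sequential Leverage Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmani and Li showed that quadratic Innovation Values are Leverage Scores, and used them to detect outliers that lie close to the inlier subspace. We determine how much noise any efficient method can tolerate in this task when no distribution is assumed. Let the inliers have noise level $\varepsilon$, let the outliers be spread out at scale $\eta=\varepsilon^\theta$, and let the inliers have $\Delta$ times as many points per dimension as the outliers. As $\varepsilon\to0$, exhaustive search misses a fraction $1/\Delta$ of the inliers. We prove that the optimal fraction in polynomial time is exactly $\min\{1,1/(\Delta(1-\theta))\}$, unless NP = RP. It is attained by repeatedly sorting the data by regularized Leverage Scores. For arbitrary outliers, we determine up to an absolute constant the smallest fitting error attainable in polynomial time. In particular, the Hardt–Moitra recovery threshold is stable under noise with exponent $1-1/\Delta$, and every larger exponent is NP-hard to attain. None of the error bounds depends on the size of the data matrix.

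## I. Introduction

In robust Principal Component Analysis (PCA) with column-wise corruption, a matrix $\mathbf D\in\mathbb R^{M_1\times M_2}$ contains $n_i$ inliers, which lie near an unknown $r$-dimensional subspace $\mathcal U$. The other $n_o$ columns are outliers. The goal is to tell the two groups apart and to fit a subspace.

Three quantities govern the guarantees of Rahmani and Li [1]. The first is the number of inliers per dimension, $n_i/r$, compared with the same number for the outliers. The second is the innovation of the outliers, meaning their distance from $\mathcal U$. The third is the noise level. Without noise, weak innovation can be magnified by a linear change of coordinates. With noise, this also magnifies the errors in the inliers. How far below the innovation must the noise be?

A constant factor is enough for exhaustive search. We show that efficient methods need a polynomial gap, and we find its exponent. If the inliers are $\Delta$ times as dense as the outliers and the innovation is $\eta$, the critical noise level is
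$$\varepsilon\approx\eta^{\Delta/(\Delta-1)}.$$

### A. Summary of Contributions

- A deterministic method based on Leverage Scores is presented. Its guarantee allows arbitrary inliers, adversarial noise, and structured outliers with weak innovation (Theorem 3).
- The fraction of inliers that it misses is asymptotically optimal among all polynomial-time methods, unless NP = RP. The optimum without a time limit is also determined, and it is strictly smaller (Theorem 4).
- With no assumption on the outliers, a loss of a factor $\Delta$ in points per dimension allows a fitting error of order
$$\frac{\varepsilon^{1-1/\Delta}}{\sqrt{1+\log(1/\varepsilon)/\Delta}}.$$
This order is optimal for all $\varepsilon\in(0,1)$ and $\Delta\ge1$, unless P = NP (Theorem 5). The result gives the sharp noise exponent above the Hardt–Moitra threshold (Corollary 6).

### B. Notation

The columns $\mathbf d_i$ of $\mathbf D$ have unit $\ell_2$-norm, and repeated columns are allowed. For an index set $S$, $\mathbf D_S$ is the corresponding submatrix. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $x_+=\max(x,0)$. For a subspace $\mathcal W$ and $\eta\in(0,1]$, define
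$$\operatorname{err}(S,\mathcal W)^2=\frac1{|S|}\sum_{i\in S}\operatorname{dist}(\mathbf d_i,\mathcal W)^2,\qquad g_\eta(\mathbf d,\mathcal W)=\Big(1-\frac{\operatorname{dist}(\mathbf d,\mathcal W)^2}{\eta^2}\Big)_+ .$$
In complexity statements the data and $\Delta$ are rational, and $\Delta,\varepsilon,\eta$ are fixed constants. A method is given $\mathbf D$, $r$, $n_i$, and the density parameter $\rho$ of Section IV.

## II. Related Work

The survey [4] covers the many approaches to this problem. Most guarantees under noise require randomly perturbed outliers [8], a well-behaved inlier distribution [9], or a good initialization together with geometric conditions [7]. The closest works are reviewed below.

**Coherence, Innovation and Leverage:** Coherence Pursuit [3] and Innovation Search [2] assign a score to each column. The paper [1] identifies the quadratic form of the second score with leverage, and proves exact separation in several random models. Its theorem for noisy data assumes uniformly distributed outliers and needs a noise level of order $1/r$ or less. We ask for approximate separation, under deterministic assumptions and at constant noise.

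**The Hardt–Moitra Threshold:** Hardt and Moitra [5] recover $\mathcal U$ from data in general position when $n_i/M_2>r/M_1$. Their deterministic method uses the submodularity of matrix rank. Their extension to noise assumes a gap between the Gram determinants of subsets of the data. Below the threshold they prove hardness from Small Set Expansion. Tyler's estimator also reaches the noiseless threshold [6]. Our hard instances lie above this threshold by any prescribed factor, so their hardness is caused by the noise.

**Worst-Case Approximation:** Bhaskara and Kumar [10] obtain nearly optimal error by enlarging the subspace and discarding extra points. When the inliers are a small fraction $\alpha$ of the data, their dimension bound is of order $r/\alpha$, so density is not preserved. Gao, Shan, Srinivas and Vijayaraghavan [11] treat a small fraction of outliers. Given noise $\varepsilon$ and codimension $8\gamma M_1$, they cover most of the data with error $\varepsilon^{\gamma/4}$ and codimension $\gamma M_1$. Neither work determines an optimal noise exponent.

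**Tools:** A regularized log-determinant was used for subspace segmentation in [12]. The scores in our algorithm are the online ridge Leverage Scores of [13]. The sorting iteration is a standard first-order scheme for submodular minimization [14], [15]. The lower bound uses the geometric mean decomposition [16], Label Cover [17]–[19], and the Valiant–Vazirani theorem [20]. The main new ingredient is a reduction showing that the loss incurred by the log-determinant cannot be avoided.

## III. Robust PCA with Sequential Leverage Scores

For $\lambda>0$ and $i\notin S$, let
$$\operatorname{lev}(i\mid S)=\mathbf d_i^T(\lambda\mathbf I+\mathbf D_S\mathbf D_S^T)^{-1}\mathbf d_i,\qquad F(S)=\log\det\big(\mathbf I+\mathbf D_S\mathbf D_S^T/\lambda\big).$$

> **Algorithm 1: Sequential Leverage Pursuit**
>
> **Input.** The matrix $\mathbf D$, positive numbers $\rho,\varepsilon,\beta$, and a number of rounds $T$.
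>
> **1.** Set $\lambda=\rho\varepsilon^2$ and $\mathbf x=\mathbf 0\in\mathbb R^{M_2}$.
>
> **2.** Repeat $T$ times: order the columns by increasing $\mathbf x(i)$, and then add $\log(1+\operatorname{lev}(i\mid S_i))$ to each $\mathbf x(i)$, where $S_i$ is the set of columns preceding $i$.
>
> **3.** Among all prefixes of these $T$ orders, including the empty one, let $\hat S$ minimize $H(S)=F(S)-\beta|S|$.
>
> **Output.** The set $\hat S$, and the span $\hat{\mathcal W}$ of the first $\lfloor|\hat S|/\rho\rfloor$ left singular vectors of $\mathbf D_{\hat S}$ (all of them, if there are fewer).

With rank-one updates, a round costs one sort and $O(M_1^2M_2)$ arithmetic operations.

### A. Explaining the Scores Using Innovation Search

The first identity below is the regularized form of [1, Lemma 1].

**Lemma 1.** *For $i\notin S$,*
$$\min_{\mathbf c^T\mathbf d_i=1}\big(\|\mathbf D_S^T\mathbf c\|_2^2+\lambda\|\mathbf c\|_2^2\big)=\frac1{\operatorname{lev}(i\mid S)},\qquad F(S\cup\{i\})-F(S)=\log(1+\operatorname{lev}(i\mid S)).$$
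*The function $F$ is nondecreasing and submodular.*

Thus $F(S)$ is the total logarithmic innovation of the columns of $S$, when they are revealed one at a time in any order.

### B. The Effect of Repeated Sorting

**Lemma 2.** *Algorithm 1 satisfies $H(\hat S)\le\min_SH(S)+\xi$, where the minimum is over all sets of columns and*
$$\xi=M_2\max\{\beta,\log(1+1/\lambda)\}/\sqrt T .$$

The algorithm therefore finds a large set with small total innovation. For fixed values of the other parameters, $T=O(M_2^2)$ rounds suffice in all the results below.

## IV. Theoretical Studies

Let $\rho\ge1$, $\Delta\ge1$, $\varepsilon\in(0,1)$ and $\eta\in(0,1]$.

**Assumption 1.** *There are a set $I$ of $n_i$ columns and a subspace $\mathcal U$ of dimension $r\ge1$ with $\operatorname{err}(I,\mathcal U)\le\varepsilon$ and $n_i/r\ge\Delta\rho$.*

Call a set $B$ of columns *$(\rho,\eta)$-dispersed* if
$$\sum_{i\in B}g_\eta(\mathbf d_i,\mathcal W)\le\rho\dim\mathcal W\quad\text{for every subspace }\mathcal W.\tag{1}$$
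This property passes to subsets and to smaller values of $\eta$.

**Assumption 2.** *The columns outside $I$ are $(\rho,\eta)$-dispersed.*

Assumption 2 holds if no subspace has more than $\rho$ outliers per dimension within distance $\eta$. It also covers the weak-innovation setting of [1]. Suppose every outlier is at distance at least $\eta$ from $\mathcal U$, so that one can take $\eta=\psi^{-1/2}$ in the notation of [1]. Let $\mathbf G$ contain the normalized projections of the outliers on $\mathcal U^\perp$. Projecting $\mathcal W$ on $\mathcal U^\perp$ gives (1) with $\rho=\|\mathbf G\|^2$. When these projections are evenly spread over $r_o$ dimensions, $\rho\approx n_o/r_o$.

**Proof Strategy:** In $F$, a direction occupied by the inliers costs about $2\log(1/\varepsilon)$, while a direction of weak innovation may cost only $2\log(\eta/\varepsilon)$. The upper bounds lose the ratio of these two costs.

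For the lower bounds, we take $q$ vectors that lie within $\varepsilon$ of a $p$-dimensional subspace, although each has innovation of order $\varepsilon^{1-p/q}$ relative to its predecessors. We place them along every path of a tree, giving different nodes orthogonal innovations. A single path then uses $p$ dimensions for $q$ nodes, whereas a widely branching subtree uses about one dimension per node. Additional coordinates make the saving available only to a method that solves Label Cover.

### A. Noisy Inliers and Outliers with Weak Innovation

Define
$$L_{\rm in}=1+\frac1\Delta\log\Big(1+\frac\Delta{\varepsilon^2}\Big),\qquad L_{\rm out}=\log\Big(1+\frac{\eta^2}{\varepsilon^2}\Big).$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\alpha,\delta\in(0,1)$. Run Algorithm 1 with $\beta=\alpha L_{\rm out}/\rho$ and with $T$ large enough that $\xi\le\delta n_iL_{\rm out}/\rho$. Then*
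$$\alpha|I\setminus\hat S|+(1-\alpha)|\hat S\setminus I|\le\Big(\frac{L_{\rm in}}{L_{\rm out}}+\delta\Big)n_i .$$

Both kinds of error are bounded relative to $n_i$, even when the outliers greatly outnumber the inliers. If $\eta=\varepsilon^\theta$ with $0<\theta<1$ and $\varepsilon\to0$, then $L_{\rm in}/L_{\rm out}\to1/(\Delta(1-\theta))$.

### B. The Optimal Miss Rate

Fix $\Delta>1$ and $\theta\in(0,1)$, and put $\eta=\varepsilon^\theta$. A method *attains miss rate $\gamma$* if there is a constant $C$ such that the following holds for every sufficiently small fixed $\varepsilon$. Whenever Assumptions 1 and 2 hold, the method returns, with probability at least $1/2$, a set $S$ with
$$|S|\le Cn_i,\qquad |I\setminus S|\le\gamma n_i .$$

**Theorem 4.** *Let $\gamma^*=\min\{1,\,1/(\Delta(1-\theta))\}$.*

*(a) Every miss rate above $\gamma^*$ is attainable in deterministic polynomial time.*

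*(b) Unless NP = RP, no miss rate below $\gamma^*$ is attainable in randomized polynomial time.*

*(c) Without a time limit, the infimum of the attainable miss rates is $1/\Delta$.*

An efficient method can thus retain a positive fraction of the inliers exactly when $\theta<1-1/\Delta$. For example, let $\Delta=10$ and $\eta=\varepsilon^{0.9}$. Exhaustive search retains almost 90% of the inliers, while no efficient method can guarantee 1%.

### C. Arbitrary Outliers

Without Assumption 2 the inliers need not be identifiable, so we ask for any subspace that fits many columns per dimension. A *$\rho$-dense fit* is a pair $(S,\mathcal W)$ with $S\ne\emptyset$ and $|S|\ge\rho\dim\mathcal W$. Its error is $\operatorname{err}(S,\mathcal W)$. Define
$$\ell=1+\frac{\log(1/\varepsilon)}\Delta,\qquad E=\frac{\varepsilon^{1-1/\Delta}}{\sqrt\ell}.$$

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and $\Delta\ge1$, and consider inputs satisfying Assumption 1.*

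*(a) With $\beta=(2\ell+1)/\rho$ and $\xi\le n_i/(2\rho)$, Algorithm 1 returns a $\rho$-dense fit with error at most $5\varepsilon^{1-1/\Delta}$. If $r\ge6\ell^2$, its error is at most $7E$. If $r<6\ell^2$, a search over spans of $r$ columns attains error at most $7E$. Hence error $7E$ is always attainable in polynomial time.*

*(b) Unless P = NP, no polynomial-time method always returns a $\rho$-dense fit with error at most $E/6$.*

With no loss of density, the optimal error decays only as $1/\sqrt{\log(1/\varepsilon)}$. At the other extreme, a loss of order $\log(1/\varepsilon)$ is necessary and sufficient for an error proportional to the noise.

### D. The Hardt–Moitra Threshold under Noise

**Corollary 6.** *Fix $\Delta>1$ and $\theta>0$. Suppose $M_2\ge M_1$, and some $r$-dimensional subspace is within $\varepsilon$ of at least a fraction $\Delta r/M_1$ of the columns. Consider the task of finding a nonempty set $S$ and a subspace $\mathcal W$ with*
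$$\frac{|S|}{M_2}\ge(1+\delta)\frac{\dim\mathcal W}{M_1},\qquad\operatorname{err}(S,\mathcal W)\le\varepsilon^\theta .$$
*If $\theta<1-1/\Delta$, Algorithm 1 solves this task for some $\delta>0$ and all small $\varepsilon$. If $\theta>1-1/\Delta$, the task is NP-hard for every $\delta>0$ and all sufficiently small fixed $\varepsilon$.*

In particular, no constant margin above the noiseless threshold allows an efficient method to have error linear in the noise, unless P = NP.

## V. Conclusion

Sequential Leverage Scores attain the optimal polynomial-time trade-off between density, innovation and noise in worst-case robust PCA. The limiting miss rate and the noise exponent are exact, and the fitting error is determined within an absolute constant. In the hard instances the inliers are specially structured and form a small constant fraction of the data. The lower bounds do not exclude better guarantees for random inliers, or when the inliers are a large part of the data.

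## VI. Proofs

We begin with the lemmas used in the lower bounds.

**Lemma 7.** *Let $J$ be a set of coordinates. For each $j\in J$, let $\mathbf z_j$ be a vector whose $j$-th entry has magnitude at least $b>0$ and whose other entries in $J$ vanish. Then every subspace $\mathcal W$ satisfies*
$$\sum_{j\in J}\big(1-\operatorname{dist}(\mathbf z_j,\mathcal W)^2/b^2\big)_+\le\dim\mathcal W .$$

*Proof.* Let $\mathcal W'$ be the projection of $\mathcal W$ on the coordinates $J$, and let $\mathbf P$ be the orthogonal projector on $\mathcal W'$. The $j$-th coordinate vector is within $\operatorname{dist}(\mathbf z_j,\mathcal W)/b$ of $\mathcal W'$. So the $j$-th term is at most $\mathbf P_{jj}$, and $\operatorname{tr}\mathbf P\le\dim\mathcal W$. ∎

**Lemma 8.** *Let $0<p<q$ be integers, $\varepsilon\in(0,1)$, and $\eta_0=\varepsilon^{1-p/q}/\sqrt6$. There are a rational upper triangular $q\times q$ matrix $\mathbf R$, with columns $\mathbf r_t$, and rationals $b_t,b_t'$ such that*
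$$|R_{tt}|>\eta_0,\qquad b_t,b_t'>\sqrt2\,\eta_0,\qquad\|\mathbf r_t\|_2^2+b_t^2+b_t'^2=1,$$
*and all the $\mathbf r_t$ are at distance less than $\varepsilon$ from one $p$-dimensional subspace.*

*Proof.* We recall the geometric mean decomposition [16]. Let $\mathbf Z$ be a $q\times q$ matrix with $|\det\mathbf Z|=z^q$, $z>0$. Since $z$ lies between the extreme singular values, some unit vector $\mathbf v$ has $\|\mathbf Z\mathbf v\|_2=z$. Take orthonormal bases of the domain and range that start with $\mathbf v$ and $\mathbf Z\mathbf v/z$. The first column becomes $(z,0,\dots,0)^T$, and the lower right block has determinant $\pm z^{q-1}$. By induction, $\mathbf Z$ is orthogonally equivalent to an upper triangular matrix with constant diagonal $z$.

Apply this to a matrix with $p$ singular values $1/\sqrt5$ and $q-p$ singular values $\varepsilon/\sqrt5$. The diagonal entries are $\varepsilon^{1-p/q}/\sqrt5>\eta_0$. Each column has norm at most $1/\sqrt5$ and is within $\varepsilon/\sqrt5$ of the span of the first $p$ left singular vectors. Taking $b_t=b_t'$ to complete the norm gives $b_t^2\ge2/5>2\eta_0^2$.

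All the required inequalities are strict. We may therefore replace each unit vector $(R_{1t},\dots,R_{tt},b_t,b_t')$ by a nearby rational unit vector. ∎

A *Label Cover instance* is a biregular bipartite multigraph with $N$ left vertices, $N'$ right vertices, and a map $\pi:\Sigma\to\Sigma'$ on each edge. Left vertices take labels in $\Sigma$, and right vertices take labels in $\Sigma'$. An edge is satisfied if its map sends the left label to the right label.

**Lemma 9** ([17]–[19])**.** *Fix $s\in(0,1)$ and an integer $K\ge1$. There are alphabets with $|\Sigma'|\le|\Sigma|$ and a polynomial-time map from a Boolean circuit $C$ and a unary bound $P$ on its size to a Label Cover instance, with the following properties.*

1. *$N=KN'$, and $N$ and the degrees depend only on $P$.*
2. *If $C$ is unsatisfiable, every labeling satisfies at most a fraction $s$ of the edges.*
3. *From any input $y$ of $C$ one can compute a left labeling in polynomial time. If $C(y)=1$, it extends to a labeling satisfying every edge.*

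This is the usual repeated clause–variable game, with two harmless normalizations. First, the size of the bounded-occurrence gap formula is made to depend only on $P$. Take disjoint copies of it and fill at most half of the clauses with satisfiable formulas, which at worst halves the gap. Second, the ratio $N/N'$ is set by cloning the vertices on each side and joining all clones of adjacent vertices. A labeling of the clones is a randomized labeling of the original instance, so the value is unchanged.

The next lemma is the reduction behind all the hardness results. It is proved in Subsection E.

**Lemma 10.** *Fix $\varepsilon,\sigma\in(0,1)$ and a rational $\kappa\in(0,1)$, and let $\eta_0=\varepsilon^{1-\kappa}/\sqrt6$. From a circuit $\varphi$ one can compute in polynomial time a matrix $\mathbf D$ with rational unit columns, and integers $\rho_0\ge2$, $r_0\ge2/\sigma$ and $n_0$, with these properties.*

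*(i) $\rho_0/(1+\sigma)\le M_2/M_1\le\rho_0$ and $n_0/r_0\ge\rho_0/(\kappa+\sigma)$.*

*(ii) If $\varphi$ is satisfiable, there is a set $I_0$ of $n_0$ columns, all within $\varepsilon$ of one $r_0$-dimensional subspace.*

*(iii) If $\varphi$ is unsatisfiable, the set of all columns is $((1+\sigma)\rho_0,\eta_0)$-dispersed. If $\varphi$ has exactly one satisfying input, the same holds for the columns outside $I_0$.*

*(iv) There is a randomized polynomial-time test that takes $\varphi$ and a set $S$ of columns, and never accepts if $\varphi$ is unsatisfiable. It accepts with probability at least $\sigma/2$ if $\varphi$ is satisfiable and $|S\cap I_0|^2\ge\sigma n_0|S|>0$.*

### A. Proof of Lemma 1

Put $\mathbf Q=\lambda\mathbf I+\mathbf D_S\mathbf D_S^T$. If $\mathbf c^T\mathbf d_i=1$, the Cauchy–Schwarz inequality gives
$$1\le(\mathbf c^T\mathbf Q\mathbf c)(\mathbf d_i^T\mathbf Q^{-1}\mathbf d_i),$$
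with equality when $\mathbf c$ is proportional to $\mathbf Q^{-1}\mathbf d_i$. The second identity is the matrix determinant lemma. As $S$ grows, $\mathbf Q^{-1}$ decreases in the semidefinite order. So the increments of $F$ are nonnegative and nonincreasing. ∎

### B. Proof of Lemma 2

Let $\mathbf y_t$ be the vector added to $\mathbf x$ in round $t$, with $\beta$ subtracted from every entry. Its entries have magnitude at most $B=\max\{\beta,\log(1+1/\lambda)\}$. By Lemma 1, $\sum_{i\in S}\mathbf y_t(i)\le H(S)$ for every $S$, with equality for prefixes of the $t$-th order. Put $\mathbf z_t=\mathbf y_1+\dots+\mathbf y_t$. The $t$-th order sorts the entries of $\mathbf z_{t-1}$ increasingly.

Let $a=1/(B\sqrt T)$ and $\phi(u)=\max_{0\le w\le1}\big(wu-w^2/(2a)\big)$. The derivative $\phi'$ is nondecreasing, is $a$-Lipschitz, and takes values in $[0,1]$. Hence the vector with entries $\mathbf w_t(i)=\phi'(-\mathbf z_{t-1}(i))$ is a convex combination of indicators of prefixes of the $t$-th order. This gives $\mathbf w_t^T\mathbf y_t\ge H(\hat S)$.

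The potential $\Phi_t=\sum_i\phi(-\mathbf z_t(i))$ starts at $0$ and satisfies
$$\Phi_t\le\Phi_{t-1}-H(\hat S)+aM_2B^2/2 .$$
For any $S$, choosing $w=1$ on $S$ and $w=0$ elsewhere gives $\Phi_T\ge-TH(S)-M_2/(2a)$. Therefore
$$H(\hat S)\le H(S)+\frac{M_2}{2aT}+\frac{aM_2B^2}2=H(S)+\xi .\qquad∎$$

### C. Proof of Theorem 3

The eigenvalues of $\mathbf D_I\mathbf D_I^T$ sum to $n_i$, and those after the $r$ largest sum to at most $n_i\varepsilon^2$. Apply concavity to the first $r$ and $\log(1+x)\le x$ to the rest. Since $r\log(1+b/r)$ increases with $r$ and $r\le n_i/(\Delta\rho)$, we get
$$F(I)\le r\log\Big(1+\frac{n_i}{r\lambda}\Big)+\frac{n_i\varepsilon^2}\lambda\le\frac{n_i}\rho L_{\rm in}.\tag{2}$$

Now let $S$ be a set of outliers, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\mathbf D_S\mathbf D_S^T$. Suppose exactly $k$ of them exceed $\rho\eta^2$. Applying (1) to the span of their eigenvectors gives $|S|-\eta^{-2}\sum_{j>k}s_j\le\rho k$. Equivalently, $\sum_j\min(s_j,\rho\eta^2)\ge\eta^2|S|$. By concavity,
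$$F(S)\ge\sum_j\frac{\min(s_j,\rho\eta^2)}{\rho\eta^2}\,L_{\rm out}\ge\frac{|S|}\rho L_{\rm out}.\tag{3}$$

Lemma 2 and the monotonicity of $F$ give
$$F(\hat S\setminus I)-\beta\big(|\hat S\setminus I|-|I\setminus\hat S|\big)\le F(I)+\xi .$$
Substitute (2) and (3), and divide by $L_{\rm out}/\rho$. ∎

### D. Proof of Theorem 5(a)

Put $a=2\ell+1$. Since $\log(1+\Delta)\le\Delta$, we have $L_{\rm in}\le2\ell$. Inequality (2) uses only Assumption 1, and with Lemma 2 it gives $H(\hat S)\le-n_i/(2\rho)$. Because $F\ge0$, the number $x=|\hat S|/\rho$ satisfies
$$F(\hat S)\le ax,\qquad x\ge\frac{n_i}{2a\rho}\ge\frac r{6\ell}.$$
In particular, the output is a $\rho$-dense fit.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\mathbf D_{\hat S}\mathbf D_{\hat S}^T$, padded with zeros, and let $k=\lfloor x\rfloor$. If $s_{k+1}=0$, the error is zero. Otherwise put $u=\log(1+s_{k+1}/\lambda)$. From $(k+1)u\le ax$ we get $0<u\le a$.

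For $j>k$, concavity gives $s_j\le\lambda\frac{e^u-1}u\log(1+s_j/\lambda)$. These logarithms sum to at most $ax-ku$. Thus
$$\operatorname{err}(\hat S,\hat{\mathcal W})^2\le\varepsilon^2\,\frac{e^u-1}u\Big(a-\frac{ku}x\Big).\tag{4}$$
Since $(e^u-1)/u$ is increasing, this is at most $\varepsilon^2e^a=e^3\varepsilon^{2-2/\Delta}$. The first bound follows.

For the second bound, put $v=a-u$ and note that $a-ku/x\le v+u/x$. The elementary inequalities
$$\frac{e^u-1}u\le\frac{2e^u}{1+u},\qquad1+a\le(1+u)(1+v),\qquad v(1+v)e^{-v}\le1$$
give $v(e^u-1)/u\le2e^a/(1+a)\le e^a/\ell$. So (4) is at most $\varepsilon^2e^a(1/\ell+1/x)$. If $r\ge6\ell^2$, then $x\ge\ell$, and the squared error is at most $2e^3E^2<49E^2$.

Finally, suppose $r<6\ell^2$. By [21], every matrix has at most $r$ columns whose span gives a squared Frobenius error at most $r+1$ times that of the best rank-$r$ approximation. Apply this to $\mathbf D_I$. Trying every span of $r$ columns, together with its $n_i$ nearest columns, therefore finds a $\rho$-dense fit with squared error at most
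$$7\ell^2\varepsilon^2=7\ell^3e^{-2(\ell-1)}E^2\le9E^2 .\qquad∎$$

### E. Proof of Lemma 10

Write $\kappa=p/q$ and take $\mathbf R,b_t,b_t'$ from Lemma 8. Use Lemma 9 with
$$K=\lceil2/\sigma\rceil,\qquad\tau=\frac\sigma{5q},\qquad\sqrt s=\frac{\tau^4}{2K^2}.$$

**The instances.** A *history* is a sequence $h=((u_1,a_1),\dots,(u_t,a_t))$ of left vertices and labels, with $0\le t\le q$. We define circuits $C_h$ recursively, starting from $C_\emptyset=\varphi$.

Apply Lemma 9 to all the circuits with histories of length $t-1$, using a common size bound. This gives instances $G_h$ with left vertex set $[N_t]$, left degree $k_t$, and $N_t'=N_t/K$ right vertices. Let $A_h(y)$ be the left labeling computed from $y$. For $u\in[N_t]$ and $a\in\Sigma$, set
$$C_{h,(u,a)}(y)=C_h(y)\wedge[\,A_h(y)\text{ gives }u\text{ the label }a\,].$$
Since $q$ is constant, all these objects can be built in polynomial time.

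**The trees.** A *node* of level $t\in\{0,\dots,q\}$ is a tuple $\nu=(\mathbf u,a_1,\dots,a_t)$, with $\mathbf u\in[N_1]\times\dots\times[N_q]$ and $a_j\in\Sigma$. Its parent is obtained by deleting $a_t$, and $\nu|j$ denotes its ancestor of level $j$, with $\nu|t=\nu$. Its history is $((u_1,a_1),\dots,(u_t,a_t))$. A node is *dead* if the circuit of its history is unsatisfiable. Children of dead nodes are dead.

For $t\ge1$, the *context* of $\nu$ is
$$c=\big(t,(u_j)_{j\ne t},a_1,\dots,a_{t-1}\big).$$
It determines the history $h$ of the parent, and we write $G_c=G_h$. The nodes with context $c$ correspond to the pairs $(u_t,a_t)$. Their parents correspond to the left vertices $u_t$ of $G_c$.

**The data.** There are three kinds of orthonormal coordinate vectors:

- $\mathbf w_\nu$, for each node $\nu$ of positive level;
- $\mathbf e_{c,v,a'}$, for each context $c$, right vertex $v$ of $G_c$, and label $a'\in\Sigma'$;
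- $\mathbf f_{c,l}$, for each context $c$ of level $t$ and each $l\in[N_t']$.

Let $\nu$ have level $t\ge1$ and context $c$. For each edge $(u_t,v)$ of $G_c$, with map $\pi$, and each $l\in[N_t']$, the node $\nu$ owns the unit column
$$\sum_{j=1}^tR_{jt}\mathbf w_{\nu|j}+b_t\,\mathbf e_{c,v,\pi(a_t)}+b_t'\,\mathbf f_{c,l}.\tag{5}$$
Repeat the columns of each node equally often, so that every node of positive level owns $\rho_0=2\prod_tk_tN_t'$ columns. With $\Pi=\prod_tN_t$, set
$$n_0=q\Pi\rho_0,\qquad r_0=p\Pi+2q\Pi/K .$$
Then $r_0\ge\Pi\ge K\ge2/\sigma$.

**Proof of (i).** A context of level $t$ has $N_t|\Sigma|$ nodes. It has $N_t'(|\Sigma'|+1)\le\sigma N_t|\Sigma|$ coordinates of the kinds $\mathbf e$ and $\mathbf f$. This gives the bounds on $M_2/M_1$. Also, $n_0/r_0=\rho_0/(\kappa+2/K)$.

**Proof of (ii).** Let $\varphi(y)=1$. For each $\mathbf u$, follow the path from the root on which $a_t$ is the label that $A_h(y)$ gives to $u_t$, where $h$ is the history so far. All circuits on this path accept $y$. Call the $q\Pi$ nodes of positive level on these paths *correct*, and let $I_0$ be the set of their columns.

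By Lemma 8, the $\mathbf w$-parts of the columns on one path are within $\varepsilon$ of a $p$-dimensional subspace. This accounts for $p\Pi$ dimensions.

For a correct node of level $t$, the labels $a_1,\dots,a_{t-1}$ depend only on $u_1,\dots,u_{t-1}$. Hence the correct nodes of level $t$ occupy $\Pi/N_t$ contexts, and in each of these they form the full labeling $A_h(y)$. This labeling extends to one satisfying every edge. The correct columns in such a context therefore use only $N_t'$ coordinates $\mathbf e$ and $N_t'$ coordinates $\mathbf f$. Adding all these coordinates costs $2q\Pi/K$ dimensions, which proves (ii).

**Proof of (iii).** If $\varphi$ is unsatisfiable, all nodes are dead. If $y$ is its only satisfying input, every node of positive level is correct or dead. So it suffices to prove that the columns of dead nodes are dispersed. In this part, "node" means a dead node of positive level.

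Fix a subspace $\mathcal W$ of dimension $m$. Call a column *near* if $g_{\eta_0}(\mathbf d,\mathcal W)>0$. Let $g(\nu)\in[0,1]$ be the largest value of $g_{\eta_0}(\cdot,\mathcal W)$ among the columns of $\nu$.

Suppose $\mathcal A$ is an antichain, that is, a set of nodes none of which is a proper ancestor of another. Choose a maximizing column for each $\nu\in\mathcal A$, and apply Lemma 7 to the coordinates $\mathbf w_\nu$, $\nu\in\mathcal A$. Since $|R_{tt}|>\eta_0$,
$$\sum_{\nu\in\mathcal A}g(\nu)\le m.\tag{6}$$

Call a coordinate of kind $\mathbf e$ or $\mathbf f$ *touched* if it occurs in a near column. Let $n_e(c)$ and $n_f(c)$ count the touched coordinates of each kind in context $c$. Every column has exactly one coordinate of each kind. Apply Lemma 7 to each kind with $b=\sqrt2\eta_0$. Every term is at least $1/2$, so
$$\sum_cn_e(c)\le2m,\qquad\sum_cn_f(c)\le2m.\tag{7}$$

Call a node *heavy* if at least a fraction $\tau$ of its columns are near. Let $J$ be the set of nodes that have a heavy child. We claim that
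$$|J|\le4\tau m.\tag{8}$$
Choose one heavy child of each member of $J$, and group these children by context. In a context $c$ that occurs, they give labels to a nonempty set $X_c$ of left vertices, and $\sum_c|X_c|=|J|$. Their parents are dead, so no labeling of $G_c$ satisfies more than a fraction $s$ of the edges. By (7), it suffices to prove
$$|X_c|\le\tau\big(n_e(c)+n_f(c)\big).\tag{9}$$

Write $N,N'$ for the numbers of vertices of $G_c$. If $n_e(c)\ge N/\tau$, then (9) is immediate, so assume otherwise. Give each right vertex $v$ the list of labels $a'$ for which $\mathbf e_{c,v,a'}$ is touched. The average list size is below $K/\tau$. By regularity, at most a fraction $K\sqrt s/\tau$ of the edges end at lists longer than $1/\sqrt s$.

At each vertex of $X_c$, heaviness implies that at least a fraction $\tau$ of the edges map the chosen label into the list at the other end. Label every right vertex with a nonempty list by a uniformly random member of it, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at most $s$, so
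$$\sqrt s\Big(\frac{\tau|X_c|}N-\frac{K\sqrt s}\tau\Big)\le s .$$
Hence $|X_c|\le2K\sqrt s\,N/\tau^2=\tau^2N'$. A single heavy node already touches at least $\tau N'$ coordinates $\mathbf f_{c,l}$. Therefore $|X_c|\le\tau n_f(c)$, which proves (9) and (8).

We now bound the sum of $g_{\eta_0}(\cdot,\mathcal W)$ over the columns of three classes of nodes.

- A node that is not heavy contributes at most $\tau\rho_0g(\nu)$. Each level is an antichain, so these nodes contribute at most $q\tau\rho_0m$ by (6).
- The heavy nodes without a heavy proper descendant form an antichain. They contribute at most $\rho_0m$.
- Every other heavy node belongs to $J$ or is an ancestor of a member of $J$. There are at most $q|J|$ such nodes, and they contribute at most $4q\tau\rho_0m$ by (8).

The total is at most $(1+5q\tau)\rho_0m=(1+\sigma)\rho_0m$.

**Proof of (iv).** Let $\omega(\nu)$ be the fraction of the columns of $\nu$ that lie in $S$. For a node $\mu$ of level below $q$, let $\Omega(\mu)$ be the sum of $\omega$ over its children. Choose one child $\nu$ of each such $\mu$ with probability $\omega(\nu)/\Omega(\mu)$, or arbitrarily if $\Omega(\mu)=0$. This gives a left labeling of every $G_c$. Give each right vertex its best label, and accept if more than a fraction $s$ of the edges is satisfied in some context. If $\varphi$ is unsatisfiable, so is every $C_h$, and the test never accepts.

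Now let $\varphi$ be satisfiable. Distinct correct nodes $\nu$ have distinct parents $\mu_\nu$, so $\sum\omega(\nu)\Omega(\mu_\nu)\le|S|/\rho_0$. Here and below, the sum is over correct nodes with $\omega(\nu)>0$. By the Cauchy–Schwarz inequality, the expected number of correct nodes chosen is at least
$$\sum\frac{\omega(\nu)}{\Omega(\mu_\nu)}\ge\frac{(|S\cap I_0|/\rho_0)^2}{|S|/\rho_0}\ge\sigma q\Pi .$$
Thus, in some context containing correct nodes, an expected fraction at least $\sigma$ of the left labels agree with $A_h(y)$. With probability at least $\sigma/2$, this fraction is at least $\sigma/2$. The right labeling that completes $A_h(y)$ then satisfies a fraction at least $\sigma/2>s$ of the edges, and so does the best right labeling. ∎

### F. Proof of Theorem 4

**(a)** If $\gamma^*=1$, return the empty set. Otherwise $L_{\rm in}/L_{\rm out}\to\gamma^*$ as $\varepsilon\to0$. Given $\gamma>\gamma^*$, choose $\alpha,\delta\in(0,1)$ with $(\gamma^*+2\delta)/\alpha\le\gamma$. For small $\varepsilon$, Theorem 3 gives $|I\setminus\hat S|\le\gamma n_i$ and $|\hat S|\le(1+3/(1-\alpha))n_i$.

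**(b)** Suppose a polynomial-time method attains a miss rate below $\gamma^*$. Then, for some $\delta\in(0,1)$, its successful outputs satisfy
$$|S|\le n_i/\delta,\qquad|I\setminus S|\le(\gamma^*-\delta)n_i .$$
Choose a rational $\kappa\in(1-\theta,1)$ and a positive rational $\sigma\le\delta^3/4$ such that
$$\min\Big\{1,\frac1{\Delta(1+\sigma)^2(\kappa+\sigma)}\Big\}\ge\gamma^*-\frac\delta2 .$$
Since $\theta>1-\kappa$, we can fix $\varepsilon$ so small that the method's guarantee applies and $\varepsilon^\theta\le\eta_0$.

Given $\varphi$, build the matrix of Lemma 10, and set
$$\rho=(1+\sigma)\rho_0,\qquad r=r_0+1,\qquad n_i=\max\{n_0,\lceil\Delta\rho r\rceil\}.$$
Add one coordinate and append $n_i-n_0$ copies of its unit vector. The new coordinate does not affect dispersion of the old columns, as one sees by projecting it away. If $\varphi$ has exactly one satisfying input, Assumptions 1 and 2 hold with $I$ equal to $I_0$ together with the new columns. Moreover,
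$$\lceil\Delta\rho r\rceil\le\Delta\rho(r_0+2)\le\Delta(1+\sigma)^2(\kappa+\sigma)n_0,$$
so $n_0\ge(\gamma^*-\delta/2)n_i$.

Run the method, stopping it at its polynomial time bound, and remove the new columns from its output $S$. In the uniquely satisfiable case, with probability at least $1/2$ we have $|S\cap I_0|\ge\delta n_i/2$ and $|S|\le n_i/\delta$. These inequalities give $|S\cap I_0|^2\ge\sigma n_0|S|>0$.

The test of Lemma 10(iv) therefore accepts uniquely satisfiable circuits with probability at least $\sigma/4$, and never accepts unsatisfiable ones. By the Valiant–Vazirani theorem [20], such a polynomial-time test implies NP = RP.

**(c)** Fix $\delta\in(0,1)$, and let $\mathcal W$ maximize
$$\sum_ig_\eta(\mathbf d_i,\mathcal W)-(1+\delta)\rho\dim\mathcal W .$$
Comparison with $\mathcal W+\mathcal U$ gives
$$\sum_{i\in I}g_\eta(\mathbf d_i,\mathcal W)\ge\sum_{i\in I}g_\eta(\mathbf d_i,\mathcal U)-(1+\delta)\rho r\ge n_i\Big(1-\frac{\varepsilon^2}{\eta^2}-\frac{1+\delta}\Delta\Big).$$
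Comparison with $\{\mathbf 0\}$, together with (1), gives $\delta\rho\dim\mathcal W\le n_i$. So the sum of $g_\eta$ over all columns is at most $2n_i/\delta$. The set $S=\{i:g_\eta(\mathbf d_i,\mathcal W)\ge\delta\}$ has at most $2n_i/\delta^2$ elements. It misses at most a fraction $(1+\delta)/\Delta+\delta+\varepsilon^2/\eta^2$ of $I$. Every rate above $1/\Delta$ is therefore attainable.

Conversely, take $\rho=1$. Let the data consist of $M_1-1$ distinct coordinate vectors and $\lceil\Delta r\rceil-r+1$ copies of the last coordinate vector. Let $I$ contain these copies and $r-1$ of the other columns, chosen uniformly at random. Assumption 1 holds, and Assumption 2 follows from Lemma 7. The data do not depend on the random choice. As $M_1\to\infty$, an output of size at most $Cn_i$ misses all the $r-1$ chosen columns with probability tending to one. Letting $r\to\infty$ rules out every rate below $1/\Delta$. ∎

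### G. Proof of Theorem 5(b)

Apply Lemma 10 with $\Delta(\kappa+\sigma)<1$, and set $\rho=n_0/(\Delta r_0)\ge1$. If $\varphi$ is satisfiable, Assumption 1 holds. If it is unsatisfiable, every $\rho$-dense fit satisfies
$$|S|\Big(1-\frac{\operatorname{err}(S,\mathcal W)^2}{\eta_0^2}\Big)\le(1+\sigma)\rho_0\dim\mathcal W\le(1+\sigma)\Delta(\kappa+\sigma)|S| .$$
Hence
$$\operatorname{err}(S,\mathcal W)^2\ge\frac{\varepsilon^{2-2\kappa}}6\big(1-(1+\sigma)\Delta(\kappa+\sigma)\big).$$
As $\sigma\to0$ and $\kappa\Delta\to1-1/(2\ell)$, the right side tends to
$$\frac{E^2}{12}\,e^{-(\ell-1)/\ell}\ge\frac{E^2}{12e}>\frac{E^2}{36}.$$
Fix a rational $\kappa$ and a value of $\sigma$ for which it exceeds $E^2/36$. A method as in the theorem would then decide satisfiability: run it up to its time bound and check the density and the error of its output. ∎

### H. Proof of Corollary 6

If $\theta<1-1/\Delta$, choose $\delta>0$ with $\theta<1-(1+\delta)/\Delta$. Apply Theorem 5(a) with $\rho=(1+\delta)M_2/M_1$ and with $\Delta/(1+\delta)$ in place of $\Delta$. The error is at most $5\varepsilon^{1-(1+\delta)/\Delta}$, which is below $\varepsilon^\theta$ for small $\varepsilon$.

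If $\theta>1-1/\Delta$, choose a positive rational $\kappa>1-\theta$ and $\sigma\in(0,1)$ with $\kappa+\sigma\le1/\Delta$ and $(1+\sigma)^2<1+\delta$. Apply Lemma 10. A satisfiable circuit gives a valid input, because $n_0/r_0\ge\Delta M_2/M_1$. For an unsatisfiable circuit, every pair $(S,\mathcal W)$ with error at most $\varepsilon^\theta$ satisfies
$$|S|\big(1-6\varepsilon^{2(\theta+\kappa-1)}\big)\le(1+\sigma)^2\frac{M_2}{M_1}\dim\mathcal W .$$
For sufficiently small $\varepsilon$, the task then has no solution. Solving it therefore decides satisfiability. ∎
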